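# Location-blind Device Sampling in Hierarchical Federated Learning: Sharp Error Bounds over Anonymous Collision Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Device sampling in hierarchical federated learning (HFL) usually lets each edge see which mobile devices it covers. We determine what is lost without this knowledge. In our model, stateless and anonymous devices select themselves once per time step, and an edge receives their uploads only if at most $K$ of them transmit. Let $v$ bound the sum of the squared normalized edge loads. With known locations, one step estimates the global gradient with normalized mean squared error at most $v/K$. With unknown locations, we prove that the minimax error is $\Theta(v^{2/3})$ for $K=1$, asymptotic to $\frac12v\ln^2(1/v)$ for $K=2$, and asymptotic to $v\ln(1/v)/(2c_K)$ for $K\ge3$, where $c_K=\sum_{k=3}^K\frac{k-2}{k(k-1)}$. These results hold for fixed $K$ as $v\to0$, with many more than $1/v$ edges and a large device population. The lower bounds allow biased, nonlinear estimators that pool all edges. We also bound protocols that adapt over many steps and know the mobility law. The upper bounds are attained by an edge-local sampler, which is exactly unbiased for $K\ge3$.**

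## I. Introduction

In HFL, edges collect updates from mobile devices and a cloud server periodically combines the edge models. Since an edge can serve only a few devices at a time, it must sample them. Zhang et al. [1] studied this problem under mobility. They related convergence to the second moment of an inverse-probability estimator, and proposed the algorithm MACH, in which each edge tunes the sampling probabilities of its current devices. They treat device locations as known. When locations are uncertain, they suggest predicting them, and regard this task as orthogonal to sampling.

However, both the probabilities and the aggregation weights of MACH are computed from the current membership of the edge. In grant-free access, devices transmit without first registering, and this membership is unavailable. An edge that invites too many devices loses their uploads, while an edge that invites too few wastes its channel. The losses fall on crowded edges, so heterogeneous data turns them into bias. We ask how much of the known-location guarantee can be kept in this setting.

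The question presents two challenges. The first is that an edge must guess the size of its crowd. Such guessing has a logarithmic cost in group testing and radio networks [2], [3]. Those results concern coarse counting or packet delivery, whereas HFL needs an accurate weighted sum over many crowds. The second challenge is that a received upload does not reveal how large a crowd it represents. Uploads from many small crowds can mask those from a few large ones. We show that masking changes the order of the error exactly when the capacity is one or two.

Our contributions concern stateless, anonymous devices with one access attempt per step, as defined in Section II:

- We determine the one-step minimax error for every fixed capacity, in the limit of many edges and devices. The leading constant is exact for $K\ge2$, and the exponent is exact for $K=1$.
- We prove lower bounds for adaptive protocols over every horizon $T$, for both gradient estimation and training. The estimation bounds are order-optimal for all $T$ when $K\ge3$, and over polynomial ranges of $T$ when $K\le2$.
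- We design RATE, a RAndom-rate TickEt sampler that attains the upper bounds for arbitrary gradient-norm bounds, and we give a non-convex HFL convergence bound for it.

## II. Preliminaries

In this section, we describe the network and then the class of sampling protocols.

### A. Hierarchical Wireless Networks with Mobile Devices

There are $M$ devices and $N$ edges, and the objective is $f(w)=\frac1M\sum_mF_m(w)$. At step $t$, edge $n$ covers a set $\mathcal M_n^t$, and these sets partition the devices. The sequence of partitions is the *trace*. It is fixed before training.

Device $m$ knows a bound $G_m>0$ on its gradients. Define

$$\bar G=\frac1M\sum_mG_m,\qquad a_m=\frac{G_m}{M\bar G},\qquad x_n^t=\sum_{m\in\mathcal M_n^t}a_m .$$

We call $x_n^t$ the *load* of edge $n$. The loads sum to one. A trace is *$v$-dispersed* if

$$\sum_n(x_n^t)^2\le v\quad\text{for all }t. \tag{1}$$

For equal $G_m$, the left side is the probability that two independently drawn devices share an edge. Perfectly balanced edges give $1/N$.

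Throughout, $\ell=\ln(1/v)$ and $p_k(u)=e^{-u}u^k/k!$.

### B. Location-blind Sampling

A *blind protocol* knows $M,N,K,v$ and the numbers $G_m$, but not the trace. Each step has three stages.

*1) Broadcast:* Every edge sends a message, such as a model and a sampling rate, to the devices that it covers.

*2) Self-selection:* Every device decides whether to transmit by an independent private coin. As in MACH, the decision precedes local training, and its probability depends on the device only through $G_m$. A packet may be any function of the message, the local data, $G_m$ and the private coins. It carries no identifier, and devices keep no state between steps.

*3) Reception:* If at most $K$ devices transmit, the edge receives all their packets. Otherwise, it observes only a collision. This is the usual $K$-packet reception channel [4], [5]. It is a hard version of the capacity constraint that [1] imposes in expectation.

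The messages and the final output may depend on shared randomness and on all earlier observations of all edges.

## III. Location-blind Device Sampling

In this section, we first state the limits of blind protocols and then design a sampler that meets them.

### A. Error Analysis

We use the standard forms of the assumptions in [1].

**Assumption 1** *Each $\nabla F_m$ is $L$-Lipschitz.*

**Assumption 2** *Stochastic gradients use fresh independent samples, and $\mathbb E\,g_m(w,\xi)=\nabla F_m(w)$.*

**Assumption 3** *For all $w$, $\mathbb E\|g_m(w,\xi)\|^2\le G_m^2$.*

**Problem 1** *Given a model $w$, use $T$ steps to output an estimate $\hat g$ of $\nabla f(w)$. The minimax error is*

$$\mathcal R_K(v,T)=\sup_{M,(G_m)}\ \inf_{\text{blind protocols}}\ \sup\ \frac{\mathbb E\|\hat g-\nabla f(w)\|^2}{\bar G^2},$$

*where the inner supremum is over $v$-dispersed traces and instances satisfying Assumptions 1–3.*

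**Remark 1** *With known locations, the error is at most $v/(KT)$. Edge $n$ makes $K$ independent draws from its members with probabilities $a_m/x_n^t$, takes a fresh gradient for each draw, and reports $\bar Gx_n^t$ times the mean of $g_m/G_m$. The sum of these reports is unbiased, with variance at most $\bar G^2v/K$.*

*The same quantity governs the sampling problem of [1]. Without the constraints $q\le1$, the minimum of its objective $\sum_n\sum_{m\in\mathcal M_n^t}G_m^2/q_{m,n}^t$ is $M^2\bar G^2\sum_n(x_n^t)^2/K$. By Cauchy–Schwarz, the minimizer is proportional to $G_m$, as in [6], rather than to $G_m^2$, as printed in Eq. (13) of [1].*

For $K\ge3$, let

$$c_K=\sum_{k=3}^K\frac{k-2}{k(k-1)}=\sum_{k=1}^K\frac1k+\frac1K-2 .$$

**Theorem 1** (One-step Minimax Error). *Fix $K$, and let $v\to0$ with $Nv\to\infty$. Then*

$$\mathcal R_K(v,1)=\begin{cases}\Theta(v^{2/3}),&K=1,\\[2pt] (1+o(1))\,v\ell^2/2,&K=2,\\[2pt] (1+o(1))\,v\ell/(2c_K),&K\ge3.\end{cases}$$

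**Proof** The upper bounds follow from Theorem 3. The lower bound for $K=1$ follows from Theorem 2. The remaining lower bounds are proved in Appendices A and B. ■

**Theorem 2** (Lower Bound for Every Horizon). *For each $K$, there are $c,v_0>0$ such that, for $v\le v_0$, $N\ge3/v$ and $T\ge1$, we have $\mathcal R_K(v,T)\ge c\,r_K$, where*

$$r_1=\min\left\{\Big(\frac vT\Big)^{2/3},\ \frac{\sqrt{v/\ell}}T\right\},\qquad r_2=\frac{v\ell^2}T,\qquad r_K=\frac{v\ell}T\quad(K\ge3).$$

*Moreover, let all $G_m=G$, and let $M$ be sufficiently large given $K,v,N,T$. For every blind protocol that outputs a model $\hat w$ after $T$ steps, there are a $v$-dispersed trace and convex losses satisfying Assumptions 1–3 such that $\mathbb E\|\nabla f(\hat w)\|^2\ge c\,G^2r_K$.*

**Proof** See Appendices A and C. ■

**Remark 2** *In the proof of Theorem 2, groups of devices move together, and each device is at each edge with probability $1/N$. The protocol may know this entire mobility law. Hence exact values of the location probabilities suggested in [1] do not remove the loss.*

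**Remark 3** *The threshold has a simple interpretation. Eq. (1) allows a number of crowds of load $x$ proportional to $x^{-2}$. At a low sampling rate, each delivers $k$ packets with probability proportional to $x^k$. Single packets therefore come mostly from the smallest crowds, and pairs come equally from all scales. Three or more packets come mostly from the largest crowds that the rate can serve, which identifies the right weight up to a constant factor.*

### B. Design of RATE

RATE has two components. Ticket sampling makes the observation depend on the crowd size only through the load. Rate mixing then removes the need to know the load.

*1) Ticket Sampling:* The sampler is specified by a distribution $\nu$ of rates and by weights $\omega_k(\theta)$.

> **Algorithm 1: RATE at edge $n$ in one time step**
>
> 1. Draw $\theta\sim\nu$ independently, and broadcast it with the model.
> 2. Each covered device draws $\kappa_m\sim\mathrm{Poisson}(\theta a_m)$ tickets.
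> 3. A device with $\kappa_m\ge1$ transmits $\kappa_m$ and $z_m=g_m/G_m$.
> 4. If there is no collision and $\kappa=\sum_m\kappa_m$ lies in $[1,K]$, return $Y_n=\omega_\kappa(\theta)\,\kappa^{-1}\sum_m\kappa_mz_m$. Otherwise, return $Y_n=0$.

The gradient estimate is $\bar G\sum_nY_n$. Define

$$\phi(x)=\sum_{k=1}^K\int\omega_k(\theta)p_k(\theta x)\,d\nu,\qquad\psi(x)=\sum_{k=1}^K\int\omega_k(\theta)^2p_k(\theta x)\,d\nu .$$

**Lemma 1** (Moments). *Suppose that $\sum_n|\phi(x_n^t)-x_n^t|\le\varepsilon$ and $\sum_n\psi(x_n^t)\le\sigma^2$ at every step. Then each estimate has bias at most $\bar G\varepsilon$ and variance at most $\bar G^2\sigma^2$. The average of $T$ estimates has normalized error at most $\varepsilon^2+\sigma^2/T$.*

**Proof** The total $\kappa$ is Poisson with mean $\theta x_n$, and $\kappa\le K$ rules out a collision. Given $\kappa$, each ticket belongs to device $m$ with probability $a_m/x_n$. Thus $\mathbb EY_n=\phi(x_n)\bar z_n$, where $\bar z_n=\sum_{m\in\mathcal M_n^t}(a_m/x_n)\mathbb Ez_m$ has norm at most one. Convexity gives $\mathbb E\|Y_n\|^2\le\psi(x_n)$. Finally, $\nabla f(w)=\bar G\sum_nx_n\bar z_n$, and the outputs are independent across edges and steps. ■

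*2) Rate Mixing:* The following identity lets us make $\phi(x)=x$ for all loads at once.

**Lemma 2** (Load Identity). *For $k\ge2$, $\theta_1>0$ and $x\ge0$,*

$$\int_0^{\theta_1}\frac{k(k-1)}{\theta^2}p_k(\theta x)\,d\theta+\frac1{\theta_1}\sum_{j=1}^{k-1}j\,p_j(\theta_1x)=x. \tag{2}$$

**Proof** The integrand equals $x^2p_{k-2}(\theta x)$, so the integral is $x\Pr\{\mathrm{Poisson}(\theta_1x)\ge k-1\}$. Since $jp_j(u)=up_{j-1}(u)$, the second term is $x\Pr\{\mathrm{Poisson}(\theta_1x)\le k-2\}$. ■

Eq. (2) is a truncated form of the unbiasedness of the classical size estimator $(k-1)/\theta$, with $\theta$ the $k$-th arrival time of a Poisson process [7]. A blind edge cannot observe that time, so it samples $\theta$ instead.

Let $\theta_1=1/v$ and $\delta=\ell^{-1/2}$, and assume $\delta<1/2$. Weights not listed below are zero.

- **$K=1$.** Use the fixed rate $\theta=(v^2T)^{-1/3}$ and $\omega_1=1/\theta$.
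- **$K=2$.** Let $\theta_0=(vT)^{-1/2}$ and $J=\ln(\theta_1/\theta_0)$. Give $\nu$ mass $\delta$ at $\theta_1$ and density $\rho(\theta)=(1-\delta)/(J\theta)$ on $[\theta_0,\theta_1)$. Set $\omega_2(\theta)=2/(\theta^2\rho(\theta))$ on this interval and $\omega_1(\theta_1)=1/(\delta\theta_1)$.
- **$K\ge3$.** Let $\theta_0=v^{-1/2}$ and $J=\ell/2$. Give $\nu$ mass $\delta$ at $\theta_1$, density $\rho(\theta)=(1-2\delta)/(J\theta)$ on $[\theta_0,\theta_1)$, and density $\rho(\theta)=\delta/(2\sqrt{\theta\theta_0})$ on $(0,\theta_0)$. With $\lambda_k=\frac{k-2}{k(k-1)c_K}$ for $2\le k\le K$, set

$$\omega_k(\theta)=\frac{k-2}{c_K\theta^2\rho(\theta)}\quad(k\ge3,\ \theta<\theta_1),\qquad\omega_j(\theta_1)=\frac j{\delta\theta_1}\sum_{k=j+1}^K\lambda_k .$$

**Theorem 3** (Error of RATE). *Fix $K$. For all $M$ and $(G_m)$, every $v$-dispersed trace and every instance satisfying Assumptions 2–3, the average of $T$ estimates has normalized error at most*

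$$2\Big(\frac vT\Big)^{2/3}\ \ (K=1),\qquad(1+o(1))\frac{v\ln^2(T/v)}{2T}\ \ (K=2),\qquad(1+o(1))\frac{v\ell}{2c_KT}\ \ (K\ge3).$$

*Here $o(1)\to0$ as $v\to0$, uniformly in $T$. For $K\ge3$, the estimate is unbiased on every trace.*

**Proof** We apply Lemma 1 in each case.

For $K=1$, we have $\phi(x)=xe^{-\theta x}$ and $\psi(x)\le x/\theta$. We may take $\varepsilon=\theta v$ and $\sigma^2=1/\theta$.

For $K=2$, direct integration gives $\phi(x)=xe^{-\theta_0x}$, so we may take $\varepsilon^2=\theta_0^2v^2=v/T$. From $p_2(u)\le u^2/2$,

$$\psi(x)\le\frac{2J^2x^2}{1-\delta}+\frac{vx}\delta .$$

Sum this over the edges and use $J=\frac12\ln(T/v)$.

For $K\ge3$, averaging Eq. (2) with the weights $\lambda_k$ gives $\phi(x)=x$. To bound $\psi$, use

$$\frac1{\rho(\theta)}\le\frac{J\theta}{1-2\delta}+\frac{2\sqrt{\theta\theta_0}}\delta,\qquad\int_0^\infty\frac{p_k(\theta x)}{\theta^r}\,d\theta=\frac{x^{r-1}\Gamma(k+1-r)}{k!},$$

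with $r=3$ and $r=7/2$. Both integrals are finite because $k\ge3$. The atom contributes at most $(x^2+vx)/\delta$. Therefore

$$\psi(x)\le\frac{Jx^2}{(1-2\delta)c_K}+O\Big(\frac{x^2\sqrt{\theta_0x}}\delta\Big)+\frac{x^2+vx}\delta .$$

Eq. (1) gives $\theta_0x_n^t\le1$. Summing over the edges yields $\sigma^2=v\ell/(2c_K)+O(v\sqrt\ell)$. ■

*3) Hierarchical Training:* A selected device runs $I$ SGD steps with learning rate $\gamma$ from the edge model. It sends $z_m=(IG_m)^{-1}\sum_{\tau<I}g_m(w_m^{t,\tau},\xi_m^{t,\tau})$, and the edge sets $w_n^{t+1}=w_n^t-\gamma I\bar GY_n^t$. Every $T_g$ steps, the cloud adds the displacements of all edges to its model and broadcasts the result. Unlike the aggregation in [1], this needs no device counts. The virtual model $\bar w^{t+1}=\bar w^t-\gamma I\bar G\sum_nY_n^t$ equals the cloud model at each synchronization.

**Corollary 1** (Convergence). *Let Assumptions 1–3 hold, and let $f\ge f^*$. Let $\varepsilon,\sigma$ be as in Lemma 1, with $\sigma\le1$. If $\gamma I\le1/L$, HFL with RATE satisfies*

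$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar w^t)\|^2\le\frac{2(f(w^0)-f^*)}{\gamma IT}+\bar G^2\left(\gamma IL\sigma^2+2\varepsilon^2+18\gamma^2I^2L^2T_g^2\right).$$

**Proof** See Appendix D. ■

## IV. Comparison of the Results

Table I summarizes the one-step errors in the regime of Theorem 1.

TABLE I: Normalized one-step error, to leading order.

| Capacity | Known locations (upper bound) | Unknown locations (minimax) |
|---|---|---|
| $K=1$ | $v$ | $\Theta(v^{2/3})$ |
| $K=2$ | $v/2$ | $\frac12v\ln^2(1/v)$ |
| $K=3$ | $v/3$ | $3v\ln(1/v)$ |
| $K=4$ | $v/4$ | $\frac32v\ln(1/v)$ |
| $K=5$ | $v/5$ | $\frac{30}{29}v\ln(1/v)$ |

*1) Effect of capacity:* Since $c_K=\ln K+O(1)$, added capacity improves the leading constant of a blind protocol only logarithmically. With known locations, the error falls at least as fast as $1/K$.

*2) Effect of the horizon:* Theorems 2 and 3 match in order for all $T$ when $K\ge3$. They match for $T\le v^{-O(1)}$ when $K=2$, and for $T\le v^{-1/2}\ell^{-3/2}$ when $K=1$. For $K=1$, the ratio to the known-location error is $\Omega(v^{-1/3})$ at every horizon, so experience does not close the gap.

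*3) Scope:* The lower bounds do not cover protocols that address devices by identity, select by gradient value, or count the crowd in a separate phase. They show that recovering the known-location error in the worst case requires some mechanism outside our model. We do not claim that Corollary 1 is optimal among non-convex training methods.

## V. Related Work

### A. Device Sampling

Variance-optimal client sampling [6], its mobile hierarchical version [1], and node-specific sampling for heterogeneous noise [8] allocate effort among a known set of devices. F3AST [9] handles unknown availability statistics, but observes the available set in each round. Choi and Pokhrel [10] run federated learning over multichannel ALOHA and adjust the access probabilities by feedback. Their analysis concerns one cell and gives no minimax lower bound. Zhang et al. [11] optimize threshold policies for estimation over a collision channel of capacity $K$, with a known number of sensors.

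### B. Estimation with an Unknown Crowd Size

The closest lower bound is that of Bshouty et al. [2]. They show that non-adaptive, constant-factor estimation of one hidden set size takes logarithmically many threshold queries. The order is the same for every constant threshold, whereas our problem has three regimes. Spreading hard instances over geometric scales appears there and in radio network lower bounds [3]. Trying geometric access rates goes back at least to [12], and predictions of the crowd size are studied in [13].

RATE builds on size estimation [7] and priority sampling [14], where finite variance also requires a minimum number of samples. Sampling one term of an unbiased expansion is the device of Rhee and Glynn [15]. Our contributions are the optimal combination of rates and packet counts, and the proof that no blind protocol, biased or not, improves on it to leading order when $K\ge2$ and $T=1$.

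## VI. Conclusion

For stateless, anonymous devices on a collision channel, knowledge of device locations cannot be separated from sampling. Without it, the one-step error grows by a polynomial factor at capacity one, a squared logarithm at capacity two, and a logarithm at larger fixed capacities. RATE attains these limits. The exact order for $K\le2$ over very long horizons remains open.

## Appendix A: Reduction to a Poisson Model

We work in dimension one, with exact gradients and $G_m=G$. Each device has a sign $s_m\in\{\pm1\}$. Let $\mu=\frac1M\sum_ms_m$.

For Problem 1, take $F_m(w)=s_m(G^2/L)\sin(Lw/G)$ and the model $w=0$. Then $\nabla f(0)=G\mu$.

For training, take $F_m(w)=h(w)+Gs_mw/2$, where $h'(w)$ is $Lw$ clipped to $[-G/2,G/2]$. These losses are convex and bounded below. Also,

$$|f'(\hat w)|^2=\frac{G^2}4(\hat\mu-\mu)^2,\qquad\text{where }\hat\mu=-2h'(\hat w)/G .$$

Both families satisfy Assumptions 1–3. All devices at edge $n$ transmit with the same probability $q_n$, and a packet can be simulated from its sender's sign. It thus suffices to bound the error in estimating $\mu$ from the received signs. We may assume $\hat\mu\in[-1,1]$.

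In the *Poisson model*, edge $n$ has a load $x_n$ and a mean sign $\bar s_n\in[-1,1]$, and $\mu=\sum_nx_n\bar s_n$. The protocol chooses rates $\theta_n\ge0$. Independently across edges, it observes $C_n=\min\{\mathrm{Poisson}(\theta_nx_n),K+1\}$. If $C_n\le K$, it also observes $C_n$ independent signs of mean $\bar s_n$.

**Lemma 3** *Fix $N,K$ and $x_{\min}>0$. Consider loads that sum to one and whose nonzero values are at least $x_{\min}$. They can be rounded to $M$ devices so that, as $M\to\infty$, both $\mu$ and $\sum_nx_n^2$ change by $o(1)$. Moreover, the real observation is within total variation $o(1)$ of the Poisson observation with $\theta_n=Mq_n$. These bounds are uniform in the loads, mean signs and $q_n$.*

**Proof** Round each $Mx_n$ up or down to $M_n$, keeping the total equal to $M$. Then round the number of positive signs at each edge. This proves the first claim.

Consider a nonempty edge. If $q_n\le M^{-2/3}$, the binomial and Poisson counts differ in total variation by at most $M_nq_n^2+q_n=o(1)$. Otherwise, both means are at least $x_{\min}M^{1/3}-1$, and both models give a collision with probability $1-o(1)$. Drawing at most $K$ signs without replacement from the rounded crowd adds $O(K^2/M_n)$. ■

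By coupling step by step, the risks in the two models differ by $o(1)$ over any fixed horizon. The final priors below satisfy $\sum_nx_n^2\le v'$ for some $v'<v$. Their lower bounds therefore transfer to all sufficiently large $M$.

## Appendix B: Proof of Theorem 1

Let $K\ge2$ and fix $\eta\in(0,1/4)$. Constants in $O(\cdot)$ depend only on $K$, and $o(1)$ refers to $v\to0$ with $\eta$ fixed. Condition on the protocol's randomness, so that the rates $\theta_n$ are fixed. We first analyze independent loads and then correct their sum.

*1) The prior.* Set

$$(x_0,U)=\begin{cases}((1-2\eta)v,\ \eta v),&K=2,\\ (\eta v,\ (1-2\eta)v),&K\ge3.\end{cases}$$

Let $y_1=v\ell^2$, $y_2=\sqrt v/\ell^2$ and $\alpha=U/\ln(y_2/v)\sim2U/\ell$. Put

$$B=\alpha\int_v^{y_2}x^{-3}dx=o(1/v),\qquad m_0=\alpha\int_v^{y_2}x^{-2}dx=o(1).$$

Use $n_0=\lceil B+(1-m_0)/x_0\rceil$ edges and leave the others empty. Both $n_0$ and $n_1=n_0-B$ are asymptotic to $1/x_0$, so $n_0\le N$ for small $v$.

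Draw the loads $X_n$ independently. Each has density $\alpha/(n_0x^3)$ on $[v,y_2]$ and equals $x_0$ with the remaining probability $n_1/n_0$. Given the loads, draw independent signs $S_n$ with means $\beta X_n\mathbf 1\{X_n\ge y_1\}$. All devices at edge $n$ have sign $S_n$. Then

$$\mathbb E\Big[\sum_nX_nS_n\,\Big|\,\beta\Big]=\beta W,\qquad W=\alpha\ln(y_2/y_1)\sim U.$$

Let $\mathcal I=\alpha^2/(2x_0)$ for $K=2$ and $\mathcal I=\alpha c_K$ for $K\ge3$. Put $\bar\beta=\eta^{-1/8}\mathcal I^{-1/2}$. Draw $\beta$ from the density $\bar\beta^{-1}\cos^2(\pi\beta/(2\bar\beta))$ on $[-\bar\beta,\bar\beta]$. Since $\bar\beta y_2=o(1)$, the sign distributions are well defined.

*2) Fisher information.* An edge with rate zero observes nothing. At rate $\theta>0$ and for $1\le k\le K$, we have $\Pr\{C_n=k,S_n=s\}=(D_k+s\beta A_k)/(2n_0)$, where

$$A_k=\alpha\int_{y_1}^{y_2}\frac{p_k(\theta x)}{x^2}dx,\qquad D_k=n_1p_k(\theta x_0)+\alpha\int_v^{y_2}\frac{p_k(\theta x)}{x^3}dx .$$

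The idle and collision probabilities do not depend on $\beta$. Since $A_k\le y_2D_k$, the Fisher information of the edge is

$$\frac1{n_0}\sum_{k=1}^K\frac{A_k^2D_k}{D_k^2-\beta^2A_k^2}\le\frac{1+o(1)}{n_0}\sum_{k=1}^K\frac{A_k^2}{D_k}. \tag{3}$$

We bound each term uniformly in $\theta$.

For $k\le2$, keep only the first term of $D_k$. Using $x_0/y_1=o(1)$ and $e^{-u/2}\le u^{-1/2}$,

$$A_1e^{\theta x_0/2}\le\alpha\theta\int_{y_1}^\infty\frac{e^{-\theta x/2}}x\,dx\le2\alpha\sqrt{\theta/y_1},$$

$$A_2e^{\theta x_0/2}\le\frac{\alpha\theta^2}2\int_0^\infty e^{-(1-x_0/y_1)\theta x}dx=(1+o(1))\frac{\alpha\theta}2 .$$

As $n_1x_0\to1$, it follows that

$$\frac{A_1^2}{D_1}+\frac{A_2^2}{D_2}\le(1+o(1))\Big(\frac{4\alpha^2}{y_1}+\frac{\alpha^2}{2x_0}\Big)=(1+o(1))\frac{\alpha^2}{2x_0}. \tag{4}$$

The right side is $o(\alpha)$.

For $k\ge3$, keep only the second term of $D_k$ and substitute $u=\theta x$:

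$$\frac{A_k^2}{D_k}\le\frac\alpha{k!}\cdot\frac{\big(\int_{\theta y_1}^{\theta y_2}u^{k-2}e^{-u}du\big)^2}{\int_{\theta v}^{\theta y_2}u^{k-3}e^{-u}du}.$$

If $\theta y_1\ge\ell$, Cauchy–Schwarz bounds this by $\alpha\int_\ell^\infty u^{k-1}e^{-u}du=o(\alpha)$.

Otherwise, $\ell\theta v<1$. Write $\Phi_r(z)=\int_0^zu^re^{-u}du$. Then

$$\Phi_{k-3}(\theta v)\le\frac e\ell\,\Phi_{k-3}(\ell\theta v)\le\frac e\ell\,\Phi_{k-3}(\theta y_2).$$

The ratio of integrals is thus at most $(1+o(1))\Phi_{k-2}(z)^2/\Phi_{k-3}(z)$ at $z=\theta y_2$. The function $\Phi_{k-2}$ increases to $(k-2)!$. The ratio $\Phi_{k-2}/\Phi_{k-3}$ is the mean of a gamma law conditioned on $[0,z]$, so it increases to $k-2$. In both cases,

$$\frac{A_k^2}{D_k}\le\alpha\Big(\frac{k-2}{k(k-1)}+o(1)\Big). \tag{5}$$

By Eqs. (3)–(5), the total Fisher information is at most $(1+o(1))\mathcal I$. The van Trees inequality [16] states that, for a smooth model and a smooth prior vanishing at its endpoints, the Bayes squared error is at least the reciprocal of the expected Fisher information plus the information of the prior. The latter is $\pi^2/\bar\beta^2$ here. Hence every estimator satisfies

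$$\mathbb E(\hat\beta-\beta)^2\ge\frac{1-O(\eta^{1/4})-o(1)}{\mathcal I}. \tag{6}$$

*3) Making the loads sum to one.* By construction, $|\mathbb E\sum_nX_n-1|\le x_0$ and $\operatorname{Var}(\sum_nX_n)\le\sum_n\mathbb E(X_n-x_0)^2\le U$. Thus

$$\mathbb E\Big(1-\sum_nX_n\Big)^2\le U+x_0^2. \tag{7}$$

Also, $\sum_nX_n^2$ has mean $(1-\eta+o(1))v$ and variance at most $Uy_2^2=o(v^2)$. The following event therefore has probability $1-o(1)$:

$$\mathcal E=\Big\{\Big|1-\sum_nX_n\Big|\le\ell\sqrt v,\quad\frac v2\le\sum_nX_n^2\le\Big(1-\frac\eta2\Big)v\Big\}.$$

On $\mathcal E$, define

$$\tilde X_n=X_n(1+\zeta X_n),\qquad\zeta=\frac{1-\sum_jX_j}{\sum_jX_j^2}.$$

Off $\mathcal E$, set $\tilde X_n=1/n_0$. On $\mathcal E$ we have $|\zeta X_n|\le2/\ell$. For small $v$, the new loads always sum to one, are at least $x_0/2$, and satisfy $\sum_n\tilde X_n^2\le(1-\eta/4)v$. The loads $\tilde X_n$ and signs $S_n$ form our final prior.

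We show that this correction is hard to detect. Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $\chi(u)=\min\{u,1/u\}$. For $|d|\le1/2$, the laws of Poisson counts with means $u$ and $u(1+d)$, capped at $K+1$, satisfy

$$H^2=O(d^2\chi(u)). \tag{8}$$

For $u\le1$, this follows from the bound $H^2\le(\sqrt u-\sqrt{u(1+d)})^2$ for uncapped counts. For $u\ge1$, it follows from the mean value theorem, because the square root of each of the $K+2$ probabilities has derivative $O(e^{-z/4})$ at every mean $z\ge1/2$.

Total variation is at most $H$, and $H^2$ is subadditive over products. Given $(X,S)$ in $\mathcal E$, the observations under $X$ and $\tilde X$ are therefore within total variation

$$O\Big(|\zeta|\Big(\sum_nX_n^2\chi(\theta_nX_n)\Big)^{1/2}\Big).$$

Since $\int_0^\infty\chi(u)\,du/u=2$, the inner sum has expectation at most $n_1x_0^2+2\alpha$. Eq. (7) gives $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le4(U+x_0^2)/v^2$. Now apply Cauchy–Schwarz, using $Ux_0\le\eta v^2$ and $\alpha=o(v)$. The two experiments can be coupled so that, except with probability $O(\sqrt\eta)+o(1)$, the event $\mathcal E$ holds and the observations agree.

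*4) Conclusion.* Let $\hat\mu$ estimate $\mu=\sum_n\tilde X_nS_n$, and let $\hat\beta$ be $\hat\mu/W$ clipped to $[-\bar\beta,\bar\beta]$. Its squared error is at most $4\eta^{-1/4}/\mathcal I$. Eq. (6) and the coupling show that, under the final prior,

$$\mathbb E[(\hat\beta-\beta)^2\mathbf 1_{\mathcal E}]\ge\frac{1-O(\eta^{1/4})-o(1)}{\mathcal I}.$$

On $\mathcal E$, we have $|\mu-\sum_nX_nS_n|\le|1-\sum_nX_n|$. Given $\beta$, the variance of $\sum_nX_nS_n$ is at most $v$. Hence

$$\mathbb E[(\mu-\beta W)^2\mathbf 1_{\mathcal E}]=O(v)=o(W^2/\mathcal I).$$

Since $W|\hat\beta-\beta|\le|\hat\mu-\mu|+|\mu-\beta W|$, Minkowski's inequality gives

$$\mathbb E(\hat\mu-\mu)^2\ge(1-O(\eta^{1/4})-o(1))\,W^2/\mathcal I .$$

Finally, $W^2/\mathcal I$ is asymptotic to $(1-2\eta)v\ell^2/2$ for $K=2$, and to $(1-2\eta)v\ell/(2c_K)$ for $K\ge3$. Let $v\to0$ and then $\eta\to0$. ■

## Appendix C: Proof of Theorem 2

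We use the Poisson model, with $v$ sufficiently small. Constants depend only on $K$. The notation is local to this appendix.

*1) Moving groups.* Take large groups with loads $y_i\ge v$, to be chosen so that $W=\sum_iy_i^2\in[v/8,v/4]$. There are at most $1/(4v)$ of them, and their total load is at most $1/4$. Divide the remaining load equally among $n_0=\lceil2/v\rceil$ small groups. Their common load $x_0$ satisfies $v/4\le x_0\le v/2$ and $n_0x_0\ge3/4$. The squared loads sum to at most $3v/4$, and there are at most $3/v\le N$ groups.

Small groups have mean sign zero. Large group $i$ has mean sign $\beta y_i$, where $0\le\beta y_{\max}\le1/2$. Thus $\mu=\beta W$. At every step, the groups are sent to distinct edges by a fresh uniformly random injection. The groups themselves never change, so Lemma 3 rounds them once into a fixed population.

Reveal the set of occupied edges to the protocol. Its law does not depend on $\beta$, and we may discard all other edges.

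*2) Divergence in one step.* Fix the rates. Let $P_\beta$ be the law of the whole observation $\mathcal O$ in one step, and take expectations under this hypothesis. Set $b_n=y_i$ if large group $i$ is at edge $n$, and $b_n=0$ otherwise. Define

$$\mathcal J_k=\sum_n\mathbb E\big[\mathbf 1\{C_n=k\}\,\mathbb E[b_n\mid\mathcal O]^2\big].$$

The counts have the same law under $P_\beta$ and $P_0$. Given the counts, the signs are independent and uniform under $P_0$. Reveal them one at a time. Under $P_\beta$, the next sign at edge $n$ has conditional mean $\beta$ times the conditional mean of $b_n$. A sign with mean $z$ has divergence at most $z^2$ from a uniform sign. The chain rule and conditional Jensen's inequality give

$$\mathrm{KL}(P_\beta\|P_0)\le K\beta^2\sum_{k=1}^K\mathcal J_k. \tag{9}$$

Each group is uniform over the occupied edges. A second use of Jensen's inequality gives

$$\mathcal J_k\le\sup_\theta\sum_iy_i^2p_k(\theta y_i). \tag{10}$$

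*3) Masking for $K\le2$.* Let $\Lambda_{i,n}$ be the likelihood ratio of the observation at edge $n$, under group $i$ against a small group. If $C_n=k\le K$, then

$$\Lambda_{i,n}\le(3/2)^k\,\frac{p_k(\theta_ny_i)}{p_k(\theta_nx_0)}. \tag{11}$$

On a collision, $\Lambda_{i,n}\le(y_i/x_0)^{K+1}$. This holds because

$$\frac{\Pr\{\mathrm{Poisson}(u)>K\}}{u^{K+1}}=\frac1{K!}\int_0^1s^Ke^{-us}ds$$

decreases in $u$. Thus $\Lambda_{i,n}\le\Lambda^*=(6y_{\max}/v)^{K+1}$ in all cases. Our choices will ensure that

$$\Lambda^*\le\frac1{8v\ell}. \tag{12}$$

Let $\mathcal S_i$ be the set of edges holding group $i$ or a small group, and let $Z_i=\sum_{n\in\mathcal S_i}\Lambda_{i,n}$. Given the placement, the $n_0$ ratios at small groups are independent, lie in $[0,\Lambda^*]$, and have mean one. Chernoff's bound and Eq. (12) give

$$\Pr\{Z_i<n_0/2\}\le e^{-n_0/(8\Lambda^*)}\le v^2 .$$

Now condition on $\mathcal O$ and the positions of the other large groups. These determine $\mathcal S_i$ and $Z_i$. By Bayes' rule, group $i$ is at $n\in\mathcal S_i$ with probability $\Lambda_{i,n}/Z_i$.

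Write $b_n=b_n'+b_n''$, where $b_n'=\sum_iy_i\mathbf 1\{i\text{ is at }n,\ Z_i\ge n_0/2\}$. The last two observations give

$$\mathbb E[b_n'\mid\mathcal O]\le\frac2{n_0}\sum_iy_i\Lambda_{i,n},\qquad\sum_n\mathbb E[(b_n'')^2]\le Wv^2. \tag{13}$$

We have $\mathbb E[b_n|\mathcal O]^2\le2\,\mathbb E[b_n'|\mathcal O]\,\mathbb E[b_n|\mathcal O]+2\,\mathbb E[(b_n'')^2|\mathcal O]$. On $\{C_n=k\}$, bound the factor $\mathbb E[b_n'|\mathcal O]$ by Eqs. (11) and (13). For the other factor, $\mathbb E[\mathbf 1\{C_n=k\}b_n]$ equals $\sum_iy_ip_k(\theta_ny_i)$ divided by the number of occupied edges. Summing over $n$ gives, for $k\le K\le2$,

$$\begin{aligned}\mathcal J_k&\le9\sup_{\theta>0}\frac{\big(\sum_iy_ip_k(\theta y_i)\big)^2}{n_0p_k(\theta x_0)}+v^3\\&\le\frac9{n_0x_0^k}\sup_{\theta>0}\Big(\sum_iy_i^{1+k/2}(\theta y_i)^{k/2}e^{-\theta y_i/2}\Big)^2+v^3.\end{aligned} \tag{14}$$

*4) Choice of the groups.*

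For $K=1$, use $\lfloor v/(4y^2)\rfloor$ groups of load

$$y=\min\big\{(v^2T)^{1/3},\ \sqrt{v/(288\ell)}\big\}.$$

Eq. (12) holds, and Eq. (14) gives $\mathcal J_1=O(\mathcal J^*)$ with $\mathcal J^*=v^2/y$.

For $K\ge2$, let $J=\Theta(\ell)$ be the number of powers of two in $[v^{7/8},v^{3/4}]$. For each such power $y$, use $\lfloor v/(4Jy^2)\rfloor$ groups of load $y$. Each scale contributes at most $v/(4J)$ to $W$. For each fixed $r>0$, the sum $\sum_{j\in\mathbb Z}(2^j\theta)^re^{-2^j\theta/2}$ is bounded uniformly in $\theta$. Hence:

- If $K\ge3$, Eq. (10) gives $\sum_k\mathcal J_k=O(\mathcal J^*)$ with $\mathcal J^*=v/\ell$.
- If $K=2$, then $\Lambda^*\le216v^{-3/4}$, so Eq. (12) holds. Eq. (14) gives $\mathcal J_1=O(v^{9/8})$ and $\mathcal J_2=O(v/\ell^2)$. We take $\mathcal J^*=v/\ell^2$.

*5) Two-point argument.* Set $\beta=c'(T\mathcal J^*)^{-1/2}$ for a small constant $c'$. For $K=1$, the condition $\beta y_{\max}\le1/2$ follows from $y^3\le v^2T$. For $K\ge2$, it follows from $\beta y_{\max}=O(\ell v^{1/4})$.

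The bounds on Eq. (9) hold for every choice of rates, and each placement is independent of the past. By the chain rule over time, the two transcripts of any adaptive protocol have divergence at most $1/2$. By Pinsker's inequality, their total variation is at most $1/2$.

Under one of the two hypotheses, the estimate is therefore at least $\beta W/2$ away from the true value with probability at least $1/4$. Its mean squared error is at least

$$\frac{\beta^2W^2}{16}=\Omega\Big(\frac{v^2}{T\mathcal J^*}\Big)=\Omega(r_K).$$

Appendix A turns this into both claims of the theorem. ■

## Appendix D: Proof of Corollary 1

Write $\hat\gamma=\gamma I$ and $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. Define the local iterates for all devices, whether selected or not. Given the past, $\mathbb E\|z_m\|^2\le1$, so the moment calculation of Lemma 1 applies.

Since $0\le\phi(x)\le x$ and $\sigma\le1$, we have $\|Y_n^t\|_2\le1$ and $\|\sum_nY_n^t\|_2\le\sqrt2$. Comparing the virtual and edge models with the last cloud model gives

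$$\|w_m^{t,\tau}-\bar w^t\|_2\le3(T_g-1)\hat\gamma\bar G+\hat\gamma G_m .$$

Let $u^t$ be the conditional mean of $\bar G\sum_nY_n^t$. It is within $\bar G\varepsilon$ of the conditional mean of $\frac1{MI}\sum_{m,\tau}\nabla F_m(w_m^{t,\tau})$. Assumption 1 and Minkowski's inequality then give

$$\|u^t-\nabla f(\bar w^t)\|_2\le\bar G(\varepsilon+3L\hat\gamma T_g).$$

The conditional variance is at most $\bar G^2\sigma^2$. Smoothness and $\hat\gamma\le1/L$ therefore imply

$$\mathbb Ef(\bar w^{t+1})\le\mathbb Ef(\bar w^t)-\frac{\hat\gamma}2\|\nabla f(\bar w^t)\|_2^2+\frac{\hat\gamma}2\|u^t-\nabla f(\bar w^t)\|_2^2+\frac{L\hat\gamma^2\bar G^2\sigma^2}2 .$$

Summing over $t$ and dividing by $\hat\gamma T/2$ proves the claim. ■
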